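\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\FM}{\mathcal{F}^M}
\newcommand{\Ne}{N_\epsilon}
\newcommand{\Fe}{F_\epsilon}

\begin{document}
\title{A short proof of the expected complexity bound for optimization methods based on probabilistic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cartis and Scheinberg that bounds the expected number of iterations of an adaptive method whose models are accurate with probability $p>1/2$. We show that one nonnegative potential falls by at least one whenever the model is accurate and rises by at most one otherwise. The theorem follows by summing and taking one expectation. The proof also improves the dependence on $p$ from $(2p-1)^{-2}$ to $(2p-1)^{-1}$, and the resulting bound is sharp for the underlying class of stochastic processes.

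We then recover the convergence rates of line search, for nonconvex, convex and strongly convex objectives, and of cubic regularization.
\end{abstract}

\section{Introduction}

Our subject is the iteration complexity of methods for the smooth problem
\[
\min_{x\in\RR^n} f(x)
\]
that evaluate $f$ exactly but compute their steps from random models. Given the past, each model is accurate with probability at least $p$, and otherwise it is arbitrary. The step size parameter starts at $\alpha_0$, is multiplied by $\gamma<1$ after a rejected step, and is divided by $\gamma$, up to a cap, after an accepted one.

Cartis and Scheinberg \cite{CS} reduced the analysis of such methods to one theorem. Suppose that an accurate model yields an accepted step whenever the step size is at most $C$. Suppose also that an accepted step of size $\alpha$ from an accurate model makes progress at least $h(\alpha)$, out of a possible total of $\Fe$. Their Theorem 2.1 states that, for $p>1/2$, the number $\Ne$ of iterations needed to reach accuracy $\epsilon$ satisfies
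\begin{equation}\label{eq:CS}
\EE(\Ne)\le \frac{2p}{(2p-1)^2}\left(\frac{2\Fe}{h(C)}+\log_\gamma\frac{C}{\alpha_0}\right).
\end{equation}
The proof treats small and large step sizes separately, introduces six counters for the large ones, and relates the expected counts through seven lemmas. It has since been adapted to other methods; see, for example, \cite{BG}.

There are two other established approaches. Blanchet, Cartis, Menickelly and Scheinberg \cite{BCMS} assume an expected decrease at every iteration. They obtain a bound of order $(2p-1)^{-1}$ from an auxiliary birth--death chain, a renewal process, a supermartingale and Wald's identity. Gratton, Royer, Vicente and Zhang \cite{GRVZ15,GRVZ18} bound the number of accurate iterations along each realization and then apply a concentration inequality. Jin, Scheinberg and Xie \cite{JSX} developed this approach for step search with noisy function values; see also \cite{SX}. Theirs is the simplest earlier analysis of the present process that we know. It still divides the steps into large and small, and it combines the counts through three lemmas and a corollary \cite[3.2--3.5]{JSX}.

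We use instead an idea from the drift analysis of evolution strategies. Akimoto, Auger and Glasmachers \cite{AAG} added to the measure of optimality a penalty on the logarithm of a badly adapted step size. Recently, X.~He \cite{He} analyzed the $(1+1)$ evolution strategy on nonconvex functions with a potential that contains the objective gap and the absolute logarithmic distance of the step size from a reference value. Our potential has this shape. Those papers estimate an expected drift from properties of Gaussian sampling, and their theorems concern that algorithm. Our observation is that in the framework of \cite{CS} such a potential, correctly weighted, is controlled on every realization by the accuracy of the current model alone. The last step of our proof is the usual additive drift argument \cite{HY}, which we write out.

The proof compares with the earlier ones as follows.
\begin{itemize}
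\item One inequality about a single iteration (Lemma \ref{lem:step}) replaces all the counting. No auxiliary chain, optional stopping theorem or concentration inequality is needed, and $\EE(\Ne)$ need not be known to be finite in advance.
\item The conclusion is stronger than \eqref{eq:CS}, and it cannot be improved under our assumptions (Theorem \ref{th:sharp}).
\item No progress estimate is required of the final iteration. This is convenient for convex problems, where the last step may overshoot $\Fe$, and for cubic regularization.
\end{itemize}

Section \ref{sec:scheme} describes the framework and proves the theorem; the whole proof is in Sections \ref{sec:step} and \ref{sec:bound}. Sections \ref{sec:ls} and \ref{sec:arc} apply it to line search and cubic regularization. The deterministic estimates in those two sections come from \cite{CS,CGT} and are reproved for completeness.

\section{A generic scheme with random models}\label{sec:scheme}

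\subsection{The scheme and its probabilistic models}

We keep the setting and terminology of \cite{CS}.

\begin{algorithm}[Generic method with random models]\label{alg:generic}
Choose $x^0$, $\gamma\in(0,1)$ and $0<\alpha_0<\alpha_{\max}\le\infty$. For $k=0,1,\ldots$ do the following.
\begin{description}
\item[1. Model and step.] Draw a model $m_k$ of $f$ near $x^k$, and compute a trial step $s^k$ from $m_k$ and $\alpha_k$.
\item[2. Test.] Evaluate $f(x^k+s^k)$ and apply a sufficient decrease test.
\item[3. Successful iteration.] If the test is passed, set $x^{k+1}=x^k+s^k$ and $\alpha_{k+1}=\min\{\alpha_{\max},\alpha_k/\gamma\}$.
\item[4. Unsuccessful iteration.] If not, set $x^{k+1}=x^k$ and $\alpha_{k+1}=\gamma\alpha_k$.
\end{description}
\end{algorithm}

We write $M_k$, $X^k$, $\A_k$ for the random variables whose realizations are $m_k$, $x^k$, $\alpha_k$. Let $\FM_k=\sigma(M_0,\ldots,M_k)$, with $\FM_{-1}$ trivial. The models carry all the randomness, so $X^k$ and $\A_k$ are $\FM_{k-1}$-measurable. Each particular method comes with its own notion of an accurate model.

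\begin{definition}\label{def:true}
Iteration $k$ is \emph{true} if $M_k$ is accurate, and \emph{false} otherwise. Let $I_k$ be the $\FM_k$-measurable indicator that it is true. The models are \emph{$p$-probabilistically sufficiently accurate} if
\begin{equation}\label{eq:p}
P(I_k=1\mid\FM_{k-1})\ge p\qquad\text{for all }k\ge0.
\end{equation}
\end{definition}

\subsection{Elements of the analysis}

Let $\Ne\in\{0,1,\ldots,\infty\}$ be the first index $k$ at which $X^k$ meets the accuracy goal, for instance $\|\nabla f(X^k)\|\le\epsilon$. We use only that
\begin{equation}\label{eq:stop}
\{k<\Ne\}\in\FM_{k-1}.
\end{equation}
Progress is measured by a real-valued process $F_k$. Its initial value $F_0$ and its bound $\Fe\ge F_0$ are deterministic.

\begin{assumption}\label{ass:main}
There are a real number $C$ with $0<C\le\alpha_{\max}$ and a nondecreasing function $h:(0,\infty)\to(0,\infty)$ such that, on every realization and whenever $k+1<\Ne$:
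\begin{itemize}
\item[(i)] if iteration $k$ is true and successful, then $F_{k+1}\ge F_k+h(\A_k)$;
\item[(ii)] if iteration $k$ is true and $\A_k\le C$, then it is successful;
\item[(iii)] $F_k\le F_{k+1}\le\Fe$.
\end{itemize}
\end{assumption}

These are the hypotheses of \cite{CS}, except that they are imposed there for all $k<\Ne$.

We call the step sizes \emph{aligned} if they all lie on the grid $\{\gamma^jC:j\in\mathbb{Z}\}$. The analysis in \cite{CS} is carried out for aligned step sizes, with $F_0\ge0$ and $C=\gamma^c\alpha_0$ for an integer $c\ge1$; see Remark \ref{rem:grid}. To cover arbitrary $\alpha_0$ and $\alpha_{\max}$ as well, we set $\bar C=C$ in the aligned case and $\bar C=\gamma C$ otherwise. In both cases, $\A_k>\gamma C$ implies $\A_k\ge\bar C$.

\subsection{Analysis of a single iteration}\label{sec:step}

Define the \emph{level} of the step size and the \emph{potential} by
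\[
J_k=\left\lceil\log_\gamma\frac{C}{\A_k}\right\rceil,
\qquad
V_k=\frac{2(\Fe-F_k)}{h(\bar C)}+|J_k|.
\]
Thus $J_k>0$ means $\A_k>C$, and $J_k<0$ means $\A_k\le\gamma C$. Also $V_k\ge0$ for $k=0$ and for all $k<\Ne$.

\begin{lemma}\label{lem:step}
Let Assumption \ref{ass:main} hold. On every realization, if $k+1<\Ne$, then
\begin{equation}\label{eq:step}
V_{k+1}\le V_k-(2I_k-1).
\end{equation}
\end{lemma}

\begin{proof}
The first term of the potential does not increase, by (iii), and the level changes by at most one. This proves \eqref{eq:step} for a false iteration. For a true iteration we must show that the potential falls by at least one.
\begin{itemize}
\item If it is unsuccessful, then $J_k>0$ by (ii), and $J_{k+1}=J_k-1$. So $|J_k|$ falls by one.
\item If it is successful and $J_k<0$, then $\A_k/\gamma\le C\le\alpha_{\max}$, and $J_{k+1}=J_k+1$. Again $|J_k|$ falls by one.
\item If it is successful and $J_k\ge0$, then $\A_k\ge\bar C$. By (i) the first term falls by at least two, while $|J_k|$ rises by at most one.\qedhere
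\end{itemize}
\end{proof}

\subsection{Bounding the expected stopping time}\label{sec:bound}

\begin{theorem}\label{th:main}
Let Assumption \ref{ass:main} hold, and let \eqref{eq:p} hold with $p>1/2$. Then
\begin{equation}\label{eq:main}
\EE(\Ne)\le\frac{V_0+1}{2p-1}
=\frac{1}{2p-1}\left(\frac{2(\Fe-F_0)}{h(\bar C)}+|J_0|+1\right).
\end{equation}
In particular, in the setting of \cite{CS} (aligned step sizes, $F_0\ge0$, and $C=\gamma^c\alpha_0$ with $c\ge1$),
\begin{equation}\label{eq:cor}
\EE(\Ne)\le\frac{2p}{(2p-1)^2}\left(\frac{\Fe}{h(C)}+\log_\gamma\frac{C}{\alpha_0}\right),
\end{equation}
and so \eqref{eq:CS} holds.
\end{theorem}

\begin{proof}
Fix an integer $t\ge1$ and let $T=\min\{t,\Ne\}$. On every realization,
\begin{equation}\label{eq:sum}
\sum_{k=0}^{T-1}(2I_k-1)\le V_0+1.
\end{equation}
Indeed, if $T\ge1$, the last term is at most $1$, and by Lemma \ref{lem:step} the others add up to at most $V_0-V_{T-1}\le V_0$. If $T=0$, the sum is empty. Taking expectations, and using \eqref{eq:stop} and \eqref{eq:p} in each term, we get
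\[
V_0+1\ \ge\ \sum_{k=0}^{t-1}\EE\big(\mathbf{1}\{k<\Ne\}(2I_k-1)\big)\ \ge\ (2p-1)\sum_{k=0}^{t-1}P(k<\Ne).
\]
The last sum tends to $\EE(\Ne)$ as $t\to\infty$, which proves \eqref{eq:main}.

In the setting of \cite{CS} we have $\bar C=C$ and $J_0=c\ge1$, so $V_0+1\le2(\Fe/h(C)+c)$. Since $2\le 2p/(2p-1)$, we obtain \eqref{eq:cor}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:sum} says that true iterations cannot outnumber false ones by more than $V_0+1$ before the method stops. For uncapped step sizes, an inequality of this form can also be extracted from the counts in \cite[Lemma 3.5]{JSX}. Lemma \ref{lem:step} shows that it is a telescoping sum.
\end{remark}

\begin{remark}\label{rem:grid}
Two of the conventions behind \eqref{eq:CS} are partly implicit in \cite{CS}. Lemma 2.4 there uses $F_0\ge0$; in general $\Fe$ must be read as $\Fe-F_0$. Also, $C$ is placed on the grid through $\alpha_0$, and Lemma 2.5 there uses that the cap does not move the step sizes off this grid.

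Without alignment, \eqref{eq:CS} can fail. Take $p=1$, $\gamma=1/2$, $C=1$, $\alpha_0=2$, $\alpha_{\max}=3$, $F_0=0$ and $\Fe=2$. Let $h=1$ on $[1,\infty)$ and $h=1/m$ on $(0,1)$, where $m$ is a positive integer. Let iteration $k$ succeed exactly when $k=0$ or $\alpha_k\le1$, and let it then gain $h(\alpha_k)$. The step sizes are $2,3,\frac32,\frac34,\frac32,\frac34,\ldots$, and $F_k$ reaches $\Fe$ only after $2m+2$ iterations, whereas the right side of \eqref{eq:CS} is $10$. Thus $\bar C$ cannot be replaced by $C$ in the unaligned case of \eqref{eq:main}.
\end{remark}

\subsection{Sharpness of the bound}

The next result concerns the abstract process $\{I_k,\A_k,F_k\}$. It is not a lower bound for a particular optimization method.

\begin{theorem}\label{th:sharp}
Let $p\in(1/2,1]$, and let $m\ge0$ and $c\ge1$ be integers. There is an aligned process with $\alpha_{\max}=\infty$, $F_0=0$, $\Fe/h(C)=m$ and $J_0=c$ that satisfies the hypotheses of Theorem \ref{th:main} and attains equality in \eqref{eq:main}. With finite aligned caps, equality is approached as $\alpha_{\max}\to\infty$.
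\end{theorem}

\begin{proof}
Let $h\equiv1$, and let the $I_k$ be independent, with $P(I_k=1)=p$, and generate the filtration. Declare every false iteration successful, and a true iteration successful exactly when $\A_k\le C$. Let $F_k$ increase by one on true successful iterations and stay fixed otherwise. Let $\Ne$ be the first $k$ with $F_k>m$. The hypotheses hold, so $\EE(\Ne)<\infty$.

The level is never negative, and \eqref{eq:step} is an equality at every iteration, including the last. The last iteration raises $F_k$ to $m+1$ and the level from $0$ to $1$, so $V_{\Ne}=-1$. Hence $\sum_{k<\Ne}(2I_k-1)=V_0+1$. Since $\EE(\Ne)<\infty$, we may take expectations term by term, and we obtain $(2p-1)\EE(\Ne)=V_0+1$.

On each realization with $\Ne<\infty$, a large enough cap changes nothing up to time $\Ne$. The final claim therefore follows from Fatou's lemma and \eqref{eq:main}.
\end{proof}

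\section{The line-search method}\label{sec:ls}

From now on $\alpha_{\max}<\infty$ and $\theta\in(0,1)$. We assume that $f$ is bounded below and has an $L$-Lipschitz gradient, and we write $\Delta_k=f(X^k)-\inf f$.

In the line-search method of \cite{CS}, the model supplies a vector $g^k$, the step is $s^k=-\alpha_kg^k$, and the test is
\[
f(x^k+s^k)\le f(x^k)-\theta\alpha_k\|g^k\|^2.
\]
Iteration $k$ is true if $\|g^k-\nabla f(x^k)\|\le\kappa\alpha_k\|g^k\|$, where $\kappa>0$ is fixed. Put
\[
C=\min\left\{\alpha_{\max},\frac{1-\theta}{\kappa+L/2}\right\},\qquad
\nu=\frac{\theta}{(1+\kappa\alpha_{\max})^2}.
\]

\begin{lemma}\label{lem:ls}
A true iteration with $\alpha_k\le C$ is successful. On a true and successful iteration, $\Delta_k-\Delta_{k+1}\ge\nu\alpha_k\|\nabla f(x^k)\|^2$.
\end{lemma}

\begin{proof}
On a true iteration $(g^k)^T\nabla f(x^k)\ge(1-\kappa\alpha_k)\|g^k\|^2$. Lipschitz continuity of the gradient then gives
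\[
f(x^k+s^k)\le f(x^k)-\alpha_k\big(1-(\kappa+L/2)\alpha_k\big)\|g^k\|^2,
\]
and the first claim follows. The second follows from the test and from $\|\nabla f(x^k)\|\le(1+\kappa\alpha_{\max})\|g^k\|$.
\end{proof}

\begin{theorem}
Let \eqref{eq:p} hold with $p>1/2$. The line-search method satisfies
\[
\EE(\Ne)\le\frac{1}{2p-1}\left(\frac{2K_\epsilon}{\nu\bar C}+|J_0|+1\right)
\]
in each of the following cases.
\begin{itemize}
\item[(a)] The goal is $\|\nabla f(X^k)\|\le\epsilon$, and $K_\epsilon=\Delta_0/\epsilon^2$.
\item[(b)] The function $f$ is convex and has a minimizer $x^*$ with $\|x-x^*\|\le D$ whenever $f(x)\le f(x^0)$. The goal is $\Delta_k\le\epsilon$, where $\epsilon<\Delta_0$, and $K_\epsilon=D^2/\epsilon$.
\item[(c)] The function $f$ is $\mu$-strongly convex. The goal is $\Delta_k\le\epsilon$, where $\epsilon<\Delta_0$, and $K_\epsilon=\log(\Delta_0/\epsilon)/(2\mu)$.
\end{itemize}
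\end{theorem}

\begin{proof}
We apply Theorem \ref{th:main} with the following choices, all of which have $F_0\ge0$.
\[
\begin{array}{c|ccc}
 & F_k & \Fe & h(\alpha)\\ \hline
\text{(a)} & \Delta_0-\Delta_k & \Delta_0 & \nu\epsilon^2\alpha\\
\text{(b)} & 1/\Delta_k & 1/\epsilon & \nu\alpha/D^2\\
\text{(c)} & \log(\Delta_0/\Delta_k) & \log(\Delta_0/\epsilon) & 2\mu\nu\alpha
\end{array}
\]
Let $k+1<\Ne$. Part (iii) of Assumption \ref{ass:main} holds because $0\le\Delta_{k+1}\le\Delta_k$, with $\Delta_{k+1}>\epsilon$ in cases (b) and (c). Part (ii) is the first claim of Lemma \ref{lem:ls}. Part (i) follows from the second claim. In case (a) we use $\|\nabla f(x^k)\|>\epsilon$. In case (b) we use $\|\nabla f(x^k)\|\ge\Delta_k/D$ and $F_{k+1}-F_k\ge(\Delta_k-\Delta_{k+1})/\Delta_k^2$. In case (c) we use $\|\nabla f(x^k)\|^2\ge2\mu\Delta_k$ and $F_{k+1}-F_k\ge(\Delta_k-\Delta_{k+1})/\Delta_k$.
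\end{proof}

\section{Cubic regularization with probabilistic second-order models}\label{sec:arc}

Assume in addition that $f$ has an $L_H$-Lipschitz Hessian $H$. We drop the iteration index and write $\sigma=1/\alpha$ and $\sigma_{\min}=1/\alpha_{\max}$. The model is
\[
m(s)=f(x)+g^Ts+\tfrac12s^Tbs+\tfrac{\sigma}{3}\|s\|^3,
\]
with a random vector $g$ and a random symmetric matrix $b$. For a fixed $\kappa_\theta\in(0,1)$, the step satisfies
\begin{equation}\label{eq:arcstep}
-g^Ts=s^Tbs+\sigma\|s\|^3\ge0,\qquad
\|\nabla m(s)\|\le\kappa_\theta\min\{1,\|s\|\}\|g\|.
\end{equation}
The test is $f(x)-f(x+s)\ge\theta(f(x)-m(s))$. The iteration is true if
\[
\|\nabla f(x)-g\|\le\kappa_g\|s\|^2\quad\text{and}\quad\|(H(x)-b)s\|\le\kappa_H\|s\|^2,
\]
where $\kappa_g,\kappa_H>0$ are fixed. Put $\kappa_s=2\kappa_g+\kappa_H+L+L_H$ and $C=\min\{\alpha_{\max},(1-\theta/3)/\kappa_s\}$.

\begin{lemma}\label{lem:arc}
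A successful iteration decreases $f$ by at least $\theta\sigma\|s\|^3/6$. A true iteration with $\alpha\le C$ is successful. On every true iteration,
\[
(1-\kappa_\theta)\|\nabla f(x+s)\|\le(\kappa_s+\sigma)\|s\|^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:arcstep}, $f(x)-m(s)=\frac12s^Tbs+\frac23\sigma\|s\|^3\ge\frac16\sigma\|s\|^3$, which gives the first claim. On a true iteration with $\alpha\le C$, Taylor's theorem and $\kappa_s\le(1-\theta/3)\sigma$ give
\[
f(x+s)-m(s)\le\left(\frac{\kappa_s}{2}-\frac{\sigma}{3}\right)\|s\|^3\le\frac{(1-\theta)\sigma}{6}\|s\|^3\le(1-\theta)(f(x)-m(s)),
\]
so the test is passed. Finally, $\nabla m(s)=g+bs+\sigma\|s\|s$, so on any true iteration
\begin{align*}
\|\nabla f(x+s)\|&\le(\kappa_g+\kappa_H+L_H/2+\sigma)\|s\|^2+\kappa_\theta\min\{1,\|s\|\}\|g\|,\\
\|g\|&\le\kappa_g\|s\|^2+L\|s\|+\|\nabla f(x+s)\|.
\end{align*}
Substituting the second inequality into the first proves the last claim.
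\end{proof}

\begin{theorem}
Let \eqref{eq:p} hold with $p>1/2$, and let the goal be $\|\nabla f(X^k)\|\le\epsilon$. The cubic regularization method satisfies
\[
\EE(\Ne)\le\frac{1}{2p-1}\left(\frac{12\,\Delta_0\,(\kappa_s+1/\bar C)^{3/2}}{\theta\sigma_{\min}(1-\kappa_\theta)^{3/2}\,\epsilon^{3/2}}+|J_0|+1\right).
\]
\end{theorem}

\begin{proof}
If $k+1<\Ne$, then $\|\nabla f(X^{k+1})\|>\epsilon$. By Lemma \ref{lem:arc}, Assumption \ref{ass:main} therefore holds with $F_k=\Delta_0-\Delta_k$, $\Fe=\Delta_0$ and
\[
h(\alpha)=\frac{\theta\sigma_{\min}}{6}\left(\frac{(1-\kappa_\theta)\epsilon}{\kappa_s+1/\alpha}\right)^{3/2}.
\]
Now apply Theorem \ref{th:main}.
\end{proof}

\section{Conclusions}

The theorem of Cartis and Scheinberg rests on one fact: a true iteration either makes a fixed amount of progress or moves the step size one level towards its threshold, while a false iteration can cost at most one level. Counting that amount of progress as two levels gives a potential whose expected decrease is at least $2p-1$ per iteration, and with it a sharp bound on the expected stopping time. As in the original theorem, we have used exact function values and reciprocal factors for increasing and decreasing the step size. Noisy function values and unequal factors, for which see \cite{BCMS,JSX,SX}, are not treated here.

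\begin{thebibliography}{99}

\bibitem{AAG} Y.~Akimoto, A.~Auger and T.~Glasmachers, \emph{Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule}, Proceedings of GECCO 2018; arXiv:1802.03209.

\bibitem{BG} S.~Bellavia and G.~Gurioli, \emph{Stochastic analysis of an adaptive cubic regularisation method under inexact gradient evaluations and dynamic Hessian accuracy}, arXiv:2001.10827, 2020.

\bibitem{BCMS} J.~Blanchet, C.~Cartis, M.~Menickelly and K.~Scheinberg, \emph{Convergence rate analysis of a stochastic trust-region method via supermartingales}, INFORMS J. Optim., 1 (2019); arXiv:1609.07428.

\bibitem{CGT} C.~Cartis, N.~I.~M.~Gould and Ph.~L.~Toint, \emph{Adaptive cubic regularisation methods for unconstrained optimization}, Part I, Math. Program., 127 (2011); Part II, Math. Program., 130 (2011).

\bibitem{CS} C.~Cartis and K.~Scheinberg, \emph{Global convergence rate analysis of unconstrained optimization methods based on probabilistic models}, Math. Program., 169 (2018); arXiv:1505.06070. Statement numbers refer to the arXiv text.

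\bibitem{GRVZ15} S.~Gratton, C.~W.~Royer, L.~N.~Vicente and Z.~Zhang, \emph{Direct search based on probabilistic descent}, SIAM J. Optim., 25 (2015).

\bibitem{GRVZ18} S.~Gratton, C.~W.~Royer, L.~N.~Vicente and Z.~Zhang, \emph{Complexity and global rates of trust-region methods based on probabilistic models}, IMA J. Numer. Anal., 38 (2018).

\bibitem{HY} J.~He and X.~Yao, \emph{Drift analysis and average time complexity of evolutionary algorithms}, Artificial Intelligence, 127 (2001).

\bibitem{He} X.~He, \emph{On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization}, arXiv:2612.24510, 2026.

\bibitem{JSX} B.~Jin, K.~Scheinberg and M.~Xie, \emph{High probability complexity bounds for adaptive step search based on stochastic oracles}, SIAM J. Optim., 34 (2024); arXiv:2106.06454. Statement numbers refer to the arXiv text.

\bibitem{SX} K.~Scheinberg and M.~Xie, \emph{Stochastic adaptive optimization with unreliable inputs: a unified framework for high-probability complexity analysis}, arXiv:2511.19411, 2025.

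\end{thebibliography}
\end{document}
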